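# A SHARP INTEGRABILITY THRESHOLD FOR OPTIMALITY CONDITIONS IN THE CONTROL OF QUASILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of $-\mathrm{div}[a(x,y)\nabla y]=g+u$ is studied in dimension $n\ge3$, for sources $g\in W^{-1,p}(\Omega)$ with $p\ge2$. The coefficient is uniformly positive and bounded, with two bounded $y$-derivatives, and $a$ and $a_y$ are uniformly Hölder continuous of order $\sigma\in(0,1)$ in $x$. The critical exponent is shown to be $p=(1-\sigma)n$. At and above it, the state is locally Lipschitz in the data, with values in $L^{2n/(n-2)}(\Omega)$. For smooth costs of at most quadratic growth, Pontryagin's principle holds, and so do second-order necessary and sufficient conditions if $n\le5$. Below the critical exponent, the optimal modulus of continuity in measure is an explicit negative power of a logarithm, and examples on a ball violate each of these optimality conditions.

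**Key words.** optimal control, quasilinear elliptic equation, Kirchhoff transformation, Pontryagin's principle, second-order conditions, counterexample

**AMS subject classifications.** 49K20, 35J62, 35B30

## 1. Introduction.

This paper concerns the optimal control of

$$-\mathrm{div}\,[a(x,y)\nabla y]=g+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.1}$$

where $u$ is a bounded control and $g\in W^{-1,p}(\Omega)$ is a given source. We ask how small $p$ may be before the usual optimality conditions become false.

Casas and Tröltzsch [8] proved differentiability of the control-to-state mapping, Pontryagin's principle, and second-order conditions for equations of this type. They require $p>n$, or $q>n/2$ for sources in $L^q(\Omega)$. The reason is that the linearized equation contains the drift $a_y(x,y)\nabla y\in L^p$, and $L^n$ is the critical space for drifts. They also mention a Kirchhoff transformation, suggested by a referee, which removes $\nabla y$ from the drift but needs Lipschitz continuity in $x$.

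Later work treats discretization [9], boundary control [6], and nonsmooth coefficients [10], again with bounded states. Semilinear equations with a prescribed drift are studied in [7]. Hoppe [12] admits measure controls for coefficients of product form, where the Kirchhoff transformation makes the equation linear. Vexler [15] shows that normal optimality conditions can fail for semilinear equations with a singular linearization. For bounded coefficients that are Lipschitz in $y$, equation (1.1) is uniquely solvable already for $p=2$ [3]. We know of no earlier result on its optimality conditions for general Hölder dependence on $x$ and $2\le p<n$.

We show that, for coefficients of Hölder order $\sigma$ in $x$, the decisive condition is

$$p\ge(1-\sigma)\,n. \tag{1.2}$$

It interpolates between the exponent of [8] and the Kirchhoff case. For $n\ge 3$ and $p\ge2$, under assumptions (A1)–(A3) below, the results are as follows.

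* If (1.2) holds, equality included, the state is locally Lipschitz in the data and Pontryagin's principle is valid. The second-order conditions of [8] are valid if, in addition, $n\le5$ and the cost integrand satisfies $L_y(\cdot,0,0)\in L^3(\Omega)$.
* If (1.2) fails, then on bounded sets of data a perturbation of size $\delta$ moves the state, in measure, by at most $C|\log\delta|^{-np/((1-\sigma)n-p)}$. This rate is attained on the unit ball.
* If (1.2) fails, there are quadratic tracking problems whose unique solution has no adjoint state, even among distributions. There are others whose unique solution *maximizes* the Hamiltonian at every point. Both second-order theorems fail too. The examples can be built with $a\in C^\infty$, or alternatively with a Hölder continuous reference state.

For finite energy states in three dimensions, the critical Hölder exponent is thus $\sigma=1/3$. It also follows that $q>n/2$ in [8] cannot be replaced by any $q<n/2$ when $n\ge3$.

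Our bounds on $a$ are global in $y$, and we omit the monotone zero-order term of [8]. The positive results therefore extend the range of $p$ without containing all of [8]. We do not prove second-order conditions for $n\ge6$.

Section 2 develops the main tool, a Kirchhoff transformation performed scale by scale, which reduces the drift from $|\nabla y|$ to essentially $|\nabla y|^{1-\sigma}$. Sections 3 and 4 contain the optimality conditions. Section 5 contains the counterexamples, whose proofs use only Theorem 2.1.

**Notation.** We fix $n\ge3$, $0<\sigma<1$, $2\le p<\infty$, and put $m=p/(1-\sigma)$. Thus (1.2) means $m\ge n$. For $r<n$ we write $r^*=nr/(n-r)$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and we omit $\Omega$ from function spaces. The Hardy–Littlewood maximal operator is $\mathcal M$, and $c,C$ are generic positive constants. Convergence in measure is metrized by
$$d_0(y_1,y_2)=\int_\Omega\min\{1,|y_1-y_2|\}\,dx .$$

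## 2. Study of the state equation.

### 2.1. Existence, comparison, and regularity.

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$ is a bounded domain with boundary $\Gamma$ of class $C^1$.

**(A2)** The function $a:\mathbb R^n\times\mathbb R\to\mathbb R$ is $C^2$ in $y$. There are $\alpha_0,K>0$ such that, for all $x,x',y$,
$$a\ge\alpha_0,\qquad |a|+|a_y|+|a_{yy}|\le K,$$
$$|a(x,y)-a(x',y)|+|a_y(x,y)-a_y(x',y)|\le K|x-x'|^\sigma .$$

We use the following known fact; see [1].

**(R)** If $A\in C(\bar\Omega)$ is positive and $1<r<\infty$, then $-\mathrm{div}(A\nabla\cdot):W^{1,r}_0\to W^{-1,r}$ is an isomorphism.

**Theorem 2.1.**

(i) *For each $g\in H^{-1}$, the equation $-\mathrm{div}[a(x,y)\nabla y]=g$ has exactly one solution $y=G(g)\in H^1_0$.*

(ii) *Let $O\subset\Omega$ be open and let $y_1,y_2\in H^1(O)$ satisfy $(y_1-y_2)^+\in H^1_0(O)$. If $-\mathrm{div}[a(x,y_1)\nabla y_1]\le-\mathrm{div}[a(x,y_2)\nabla y_2]$ in $O$, then $y_1\le y_2$ in $O$.*

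(iii) *The mapping $G:W^{-1,p}\to W^{1,p}_0$ is continuous, and $\|G(g)\|_{W_0^{1,p}}\le C\|g\|_{W^{-1,p}}$.*

*Proof.* Parts (i) and (ii) are known [3, 8, 14]. Existence follows from Schauder's theorem in $L^2$. For (ii), put $w=y_1-y_2$ and test with $w_\varepsilon=\min\{\varepsilon,w^+\}$. This gives
$$\alpha_0\|\nabla w_\varepsilon\|_{L^2(O)}\le K\varepsilon\|\nabla y_2\|_{L^2(\{0<w<\varepsilon\})}.$$
Hence $|\{w>\varepsilon\}|\le\varepsilon^{-2}\|w_\varepsilon\|_{L^2(O)}^2\to0$, which proves (ii) and uniqueness.

For (iii), choose $2=r_0\le r_1\le\dots\le r_I=p$ with $W^{1,r_i}_0\subset L^{r_{i+1}}$. Let $\tilde a$ be a mollification of $a$ in $x$ at a fixed small scale, and put
$$\vartheta=\int_0^{y}\tilde a(x,s)\,ds,\qquad E=\int_0^{y}\nabla_x\tilde a(x,s)\,ds,\qquad \gamma=\frac{a(x,y)}{\tilde a(x,y)}.$$
Then $\vartheta\in H_0^1$, $|E|\le C|y|$, and
$$\nabla\vartheta=\tilde a(x,y)\nabla y+E,\qquad-\mathrm{div}(\gamma\nabla\vartheta)=g-\mathrm{div}(\gamma E).$$
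If the scale is small, so is $\|\gamma-1\|_\infty$, independently of $y$. By (R) and a Neumann series, $-\mathrm{div}(\gamma\nabla\cdot)$ is invertible on each $W_0^{1,r_i}$, with uniform bounds. Thus $y\in L^{r_i}$ implies $y\in W^{1,r_i}_0$, and induction gives the estimate.

Now let $g_k\to g$ in $W^{-1,p}$. Compactness and uniqueness give $y_k\to y$ in $L^p$. Hence $E_k\to E$ in $L^p$, and $\gamma_k\to\gamma$ boundedly in measure. Therefore
$$-\mathrm{div}[\gamma_k\nabla(\vartheta_k-\vartheta)]=g_k-g+\mathrm{div}[(\gamma_k-\gamma)\nabla\vartheta-\gamma_kE_k+\gamma E]\to0\quad\text{in }W^{-1,p}.$$
So $\vartheta_k\to\vartheta$, and then $y_k\to y$, in $W^{1,p}_0$. ∎

### 2.2. A multiscale Kirchhoff transformation.

For $Y=(y_1,y_2)\in\mathbb R^2$, set
$$\mathcal A(x,Y)=\int_0^1a(x,ty_1+(1-t)y_2)\,dt .$$
Given $Y=(y_1,y_2)\in(W_0^{1,p})^2$, extended by zero outside $\Omega$, define
$$\mathcal F_Yz=\mathcal A(x,Y)\nabla z+z\,D_Y\mathcal A(x,Y)\nabla Y,\qquad z\in W^{1,1}_0\cap L^2,$$
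where $D_Y\mathcal A\,\nabla Y=\sum_i\partial_{y_i}\mathcal A\,\nabla y_i$. Differentiating the flux along the segment from $y_2$ to $y_1$ gives

$$a(x,y_1)\nabla y_1-a(x,y_2)\nabla y_2=\mathcal F_Y(y_1-y_2). \tag{2.1}$$

For $Y=(y,y)$ we get the linearized flux, $\mathcal F_Yz=a(x,y)\nabla z+a_y(x,y)z\nabla y$.

The next proof uses a dyadic splitting in the spirit of Bony's paraproducts [4], summed by Hedberg's method [11].

**Lemma 2.2.** *To each $Y\in(W_0^{1,p})^2$ one can assign $A\in C(\bar\Omega)$, $\omega\in W^{1,p}$, and $b\in (L^m)^n$ such that*

$$\mathcal F_Yz=A\,[\nabla(\omega z)+\omega z\,b]\qquad\forall z\in W^{1,1}_0\cap L^2, \tag{2.2}$$

$$C^{-1}\le A,\,\omega\le C,\qquad \|b\|_m\le C\|\nabla Y\|_p^{1-\sigma}, \tag{2.3}$$

*with $C$ independent of $Y$. If $Y_k\to Y$ in $(W_0^{1,p})^2$, then $A_k\to A$ uniformly, $\omega_k\to\omega$ in measure, and $b_k\to b$ in $L^m$.*

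*Proof. Step 1: Decomposition.* The function $\Lambda=\log\mathcal A$ and its derivative $D_Y\Lambda$ are bounded and $\sigma$-Hölder in $x$, uniformly in $Y$. Let $\eta_j$ be a standard mollifier of radius $2^{-j}$. With convolution in $x$, put
$$\Lambda_0=\eta_0*\Lambda,\qquad\Lambda_j=(\eta_j-\eta_{j-1})*\Lambda\quad(j\ge1).$$
Then $\Lambda=\sum_j\Lambda_j$, $D_Y\Lambda=\sum_jD_Y\Lambda_j$, and

$$|\nabla_x^iD_Y^l\Lambda_j|\le C\,2^{j(i-\sigma)},\qquad i,l\in\{0,1\}. \tag{2.4}$$

Define
$$\Psi_j(x)=\int\eta_j(x-\xi)\,\Lambda_j(x,Y(\xi))\,d\xi,\qquad b^j(x)=\nabla\Psi_j(x)-(\nabla_x\Lambda_j)(x,Y(x)).$$
By the chain rule,

$$D_Y\Lambda_j(x,Y)\nabla Y=\nabla[\Lambda_j(x,Y(x))-\Psi_j]+b^j. \tag{2.5}$$

*Step 2: Two bounds for $b^j$.* By (2.4), $|\Psi_j|\le C2^{-j\sigma}$. Differentiating under the integral gives $|b^j|\le C2^{j(1-\sigma)}$.

We may instead move the derivative from $\eta_j$ onto $Y$, which yields
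$$b^j(x)=\int\eta_j(x-\xi)\Big[(\nabla_x\Lambda_j)(x,Y(\xi))-(\nabla_x\Lambda_j)(x,Y(x))+D_Y\Lambda_j(x,Y(\xi))\nabla Y(\xi)\Big]d\xi .$$
Write $M=\mathcal M|\nabla Y|$. For a.e. $x$, the mean of $|Y-Y(x)|$ over $B(x,r)$ is at most $CrM(x)$. Hence (2.4) gives $|b^j|\le C2^{-j\sigma}M$. Splitting the sum where $2^j$ passes $M(x)$, we obtain

$$\sum_j|b^j|\le C\sum_j2^{-j\sigma}\min\{2^j,M\}\le CM^{1-\sigma}. \tag{2.6}$$

By the maximal theorem, $b=\sum_jb^j$ satisfies (2.3).

*Step 3: Summation.* The function $\Psi=\sum_j\Psi_j$ is continuous and bounded independently of $Y$. Put $\Phi=\Lambda(x,Y)-\Psi$. Summing (2.5) in $L^p$ shows that $\Phi\in W^{1,p}$ and
$$D_Y\Lambda(x,Y)\nabla Y=\nabla\Phi+b.$$
Thus $\mathcal F_Yz=\mathcal A\,(\nabla z+z\nabla\Phi+zb)$. This is (2.2) with $A=e^\Psi$ and $\omega=e^\Phi=\mathcal A/A$.

*Step 4: Continuity.* For fixed $j$, the mapping $Y\mapsto\Psi_j$ is Lipschitz from $L^1$ to $C^1(\bar\Omega)$. Together with $|\Psi_j|\le C2^{-j\sigma}$, this gives the convergence of $A_k$ and $\omega_k$.

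Every subsequence of $(Y_k)$ has a further subsequence with $Y_k\to Y$ a.e. and $|\nabla Y_k|\le H$ for some $H\in L^p$. Along it, each $b^j$ converges a.e. Estimate (2.6), with $M=\mathcal MH$, allows dominated convergence first in $j$ and then in $x$. ∎

Since $\omega^{\pm1}\in H^1\cap L^\infty$, multiplication by $\omega$ is a bijection of $W_0^{1,1}\cap L^2$.

### 2.3. Stability and differentiability of the control-to-state mapping.

The next lemma is classical. We recall the slicing argument of Bottaro and Marina [5], because we need the dependence of the constant.

**Lemma 2.3.** *Let $A\in C(\bar\Omega)$, $0<\lambda\le A\le\lambda^{-1}$, and $b\in (L^n)^n$. Set*
$$T\theta=-\mathrm{div}[A(\nabla\theta+\theta b)],\qquad T^*\varphi=-\mathrm{div}(A\nabla\varphi)+Ab\cdot\nabla\varphi .$$
*Both operators are isomorphisms $H_0^1\to H^{-1}$, with inverses bounded in terms of $n$, $\lambda$, and $\|b\|_n$. Moreover, $T:W_0^{1,r}\to W^{-1,r}$ for $2\le r<n$, and $T^*:W_0^{1,4}\to W^{-1,4}$, are isomorphisms.*

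*Proof.* Let $\varphi\in H^1_0$ and $\varepsilon=\lambda^2/(2S)$, where $S$ is the Sobolev constant. Since $\nabla\varphi=0$ a.e. on each level set, we can choose $\infty=t_0>\dots>t_I=0$, with $I\le1+(\|b\|_n/\varepsilon)^n$, such that $\|b\|_{L^n(E_i)}\le\varepsilon$ for
$$E_i=\{t_i<|\varphi|<t_{i-1},\ \nabla\varphi\ne0\}.$$
Put $\varphi_i=\mathrm{sign}(\varphi)(\min\{|\varphi|,t_{i-1}\}-t_i)^+$. Then $\nabla\varphi_i=1_{E_i}\nabla\varphi$ and $\varphi_i\nabla\varphi=\varphi_i\sum_{j\le i}\nabla\varphi_j$. Testing $T^*\varphi$ with $\varphi_i$ gives
$$\|\nabla\varphi_i\|_2\le2\lambda^{-1}\|T^*\varphi\|_{H^{-1}}+\sum_{j<i}\|\nabla\varphi_j\|_2 .$$
Hence $\|\nabla\varphi\|_2\le2^{I+1}\lambda^{-1}\|T^*\varphi\|_{H^{-1}}$. The same bound holds with $tb$, $0\le t\le1$, in place of $b$. The continuity method and duality prove the first claim.

In the other spaces, the lower-order terms have norm at most $C\|b\|_n$. They are compact for bounded $b$, and hence for all $b\in L^n$. By (R), the operators are Fredholm of index zero. They are injective by the first claim. ∎

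**Theorem 2.4.** *Let $\|g_i\|_{W^{-1,p}}\le R$ and $y_i=G(g_i)$ for $i=1,2$, and let $\delta=\|g_1-g_2\|_{H^{-1}}$.*

(i) *If $p\ge(1-\sigma)n$, then $\|y_1-y_2\|_{2^*}\le C_R\,\delta$.*

(ii) *If $p<(1-\sigma)n$ and $0<\delta\le1/2$, then*
$$d_0(y_1,y_2)\le C_R\,|\log\delta|^{-m^*},\qquad m^*=\frac{np}{(1-\sigma)n-p}.$$

*Proof.* We may assume $\delta>0$. Apply Lemma 2.2 to $Y=(y_1,y_2)$ and put $\theta=\omega(y_1-y_2)/\delta\in W_0^{1,1}\cap L^{2^*}$. We have $\|b\|_m\le C_R$. By (2.1) and (2.2),

$$A(\nabla\theta+\theta b)\in L^2,\qquad\|\mathrm{div}[A(\nabla\theta+\theta b)]\|_{H^{-1}}=1 . \tag{2.7}$$

If $m\ge n$, then $\theta b\in L^2$, so $\theta\in H_0^1$. Lemma 2.3 gives (i).

For $m<n$ we use a logarithmic test function, following Boccardo [2]. Put
$$l=\log(1+|\theta|),\qquad\gamma=\frac{n(m-2)}{2(n-m)}>0,\qquad \xi(s)=\int_0^s\frac{\log^{2\gamma}(1+|t|)}{(1+|t|)^2}\,dt .$$
Then $(\gamma+1)2^*=m^*$ and $1/m+\gamma/m^*=1/2$. The function $l$ lies in every $L^r$ with $r<\infty$, and $\xi'(s)$ and $s\xi'(s)$ are bounded. So (2.7) and $m>2$ show that $\xi(\theta)$ and $l^{\gamma+1}$ belong to $H_0^1$.

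Let $X^2=\int\xi'(\theta)|\nabla\theta|^2=(\gamma+1)^{-2}\|\nabla l^{\gamma+1}\|_2^2$. Testing (2.7) with $\xi(\theta)$ gives $X^2\le CX(1+\|l^\gamma b\|_2)$. By the Sobolev and Hölder inequalities,
$$\|l\|_{m^*}^{\gamma+1}\le C\big(1+\|b\|_m\|l\|_{m^*}^\gamma\big),$$
so $\|l\|_{m^*}\le C_R$. Chebyshev's inequality now yields
$$d_0(y_1,y_2)\le|\Omega|\sqrt\delta+|\{|y_1-y_2|>\sqrt\delta\}|\le|\Omega|\sqrt\delta+C_R\big[\log(1+c/\sqrt\delta)\big]^{-m^*},$$
which proves (ii). ∎

Now suppose (1.2) holds. Let $y=G(g)$ with $g\in W^{-1,p}$, and let $A,\omega,b,T$ be associated with $Y=(y,y)$. For $h\in H^{-1}$, define
$$z_h=\omega^{-1}T^{-1}h .$$
By (2.2), $z_h$ solves the linearized equation
$$-\mathrm{div}[a(x,y)\nabla z+a_y(x,y)z\nabla y]=h .$$
For $2\le r<n$, the mapping $h\mapsto(z_h,\mathcal F_Yz_h)$ is bounded from $W^{-1,r}$ to $L^{r^*}\times (L^2)^n$.

**Theorem 2.5.** *Assume $p\ge(1-\sigma)n$.*

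(i) *Let $g_k\to g$ in $W^{-1,p}$ and $(g_k-g)/\rho_k\to h$ in $W^{-1,r}$, where $\rho_k>0$ and $2\le r<n$. Then $y_k=G(g_k)$ satisfies*
$$\frac{y_k-y}{\rho_k}\to z_h\ \text{ in }L^{r^*},\qquad\frac{a(x,y_k)\nabla y_k-a(x,y)\nabla y}{\rho_k}\to\mathcal F_Yz_h\ \text{ in }L^2 .$$

(ii) *For $\ell\in L^2$, the adjoint equation*

$$-\mathrm{div}[a(x,y)\nabla\varphi]+a_y(x,y)\nabla y\cdot\nabla\varphi=\ell \tag{2.8}$$

*has exactly one distributional solution $\varphi\in H_0^1$. It satisfies $\int\ell z_h=\langle h,\varphi\rangle$ for all $h\in H^{-1}$. If $n\le5$ and $\ell\in L^3$, then $\varphi\in W_0^{1,4}$.*

*Proof.* (i) Let $A_k,\omega_k,b_k,T_k$ be associated with $(y_k,y)$. As in the preceding proof, $\theta_k=\omega_k(y_k-y)/\rho_k$ lies in $H_0^1$ and solves $T_k\theta_k=(g_k-g)/\rho_k$. By Theorem 2.1 and Lemma 2.2,
$$\|T_k-T\|_{\mathcal L(W_0^{1,r},W^{-1,r})}\le C\big(\|A_k-A\|_\infty+\|A_kb_k-Ab\|_n\big)\to0 .$$
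Hence $\theta_k\to T^{-1}h$ in $W_0^{1,r}$. The first limit follows because $\omega_k^{-1}\to\omega^{-1}$ boundedly in measure. The second follows from (2.1) and (2.2).

(ii) Equation (2.8) means that $\int\nabla\varphi\cdot\mathcal F_Y\xi=\int\ell\xi$ for all $\xi\in C_c^\infty$. Since $\nabla y\cdot\nabla\varphi\in L^1$, it is equivalent to test with all compactly supported $\xi\in H^1\cap L^\infty$. This class is invariant under multiplication by $\omega^{\pm1}$. By (2.2), equation (2.8) is therefore equivalent to $T^*\varphi=\ell/\omega$. All claims now follow from Lemma 2.3 and the embedding $L^3\subset W^{-1,4}$ for $n\le 5$. ∎

## 3. The control problem and Pontryagin's principle.

Fix $g\in W^{-1,p}$ and $\alpha,\beta\in L^\infty$ with $\alpha\le\beta$. Write $y_u=G(g+u)$ and consider

$$\text{(P)}\qquad\min J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad\alpha\le u\le\beta\ \text{ a.e.}$$

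**(A3)** $L$ is a Carathéodory function of class $C^2$ in $(y,u)$, with $L(\cdot,0,0)\in L^1$ and $L_y(\cdot,0,0),L_u(\cdot,0,0)\in L^2$. For each $M$, its Hessian in $(y,u)$ is bounded and Lipschitz on $\mathbb R\times[-M,M]$, uniformly in $x$.

Let $\bar u$ be feasible, with state $\bar y$. A bar denotes evaluation at $(x,\bar y(x),\bar u(x))$. An *adjoint state* is a solution $\bar\varphi\in H_0^1$ of (2.8) with $y=\bar y$ and $\ell=\bar L_y$. We put
$$H(x,y,u,\varphi)=L(x,y,u)+\varphi u,\qquad\bar d=\bar L_u+\bar\varphi .$$

**Theorem 3.1.** *Assume* (A1)–(A3) *and $p\ge(1-\sigma)n$. Let $\bar u$ minimize $J$ among the feasible controls with $\|u-\bar u\|_\infty\le\varepsilon$. Then there is a unique adjoint state $\bar\varphi$. For a.e. $x$, the value $\bar u(x)$ minimizes $H(x,\bar y(x),\cdot,\bar\varphi(x))$ over $[\alpha(x),\beta(x)]\cap[\bar u(x)-\varepsilon,\bar u(x)+\varepsilon]$.*

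*Proof.* Theorem 2.5(ii) provides $\bar\varphi$. Let $u$ be feasible with $\|u-\bar u\|_\infty\le\varepsilon$, and put $D=L(\cdot,\bar y,u)-\bar L\in L^1$.

We use the diffuse perturbations of [8, Lemma 4.2 and (4.7)], whose construction does not involve the state equation. They are sets $E_\rho$ with $|E_\rho|=\rho|\Omega|$ such that, as $\rho\to0$,
$$\rho^{-1}1_{E_\rho}(u-\bar u)\to u-\bar u\ \text{ in }H^{-1},\qquad\rho^{-1}\int_{E_\rho}D\to\int_\Omega D .$$
The controls $u_\rho=\bar u+1_{E_\rho}(u-\bar u)$ tend to $\bar u$ in $L^p$. By Theorem 2.5(i), $(y_{u_\rho}-\bar y)/\rho\to z_{u-\bar u}$ in $L^2$. Hence, by (A3),
$$0\le\lim_{\rho\to0}\frac{J(u_\rho)-J(\bar u)}\rho=\int_\Omega(\bar L_yz_{u-\bar u}+D)=\int_\Omega\big[H(x,\bar y,u,\bar\varphi)-H(x,\bar y,\bar u,\bar\varphi)\big].$$
We may replace $u$ by $\bar u$ outside any measurable set, so the last integrand is nonnegative a.e. It remains to let $u$ run through the rational convex combinations of the endpoints of the stated interval, and to use the continuity of $H$ in $u$. ∎

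## 4. Second-order optimality conditions.

In this section we assume (A1)–(A3) and

$$p\ge(1-\sigma)n,\qquad 3\le n\le5,\qquad L_y(\cdot,0,0)\in L^3. \tag{4.1}$$

Since $\bar y\in L^{2^*}\subset L^3$, we have $\bar L_y\in L^3$ and $\bar\varphi\in W_0^{1,4}$. The second variation computed in [8] is

$$Q(h)=\int_\Omega\bar L_{uu}h^2+Q_0(h), \tag{4.2}$$

$$Q_0(h)=\int_\Omega\Big\{\bar L_{yy}z_h^2+2\bar L_{yu}z_hh-\nabla\bar\varphi\cdot\big[2\bar a_yz_h\nabla z_h+\bar a_{yy}z_h^2\nabla\bar y\big]\Big\}.$$

To see that it is well defined, put $r=8n/(n+8)$. Then $r^*=8$ and $2\le r<\min\{n,2^*\}$, so $L^2$ embeds compactly in $W^{-1,r}$. Also $\bar a\nabla z_h=\mathcal F_Yz_h-\bar a_yz_h\nabla\bar y$. Thus $h\mapsto(z_h,\nabla z_h)$ is compact from $L^2$ to $L^8\times (L^{8/5})^n$. By Hölder's inequality, $Q$ is a continuous quadratic form on $L^2$.

**Lemma 4.1.** *Let $v_k=\rho_kh_k$, where $0<\rho_k\to0$, $\|v_k\|_\infty\to0$, and $h_k\rightharpoonup h$ in $L^2$. Then*
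$$J(\bar u+v_k)-J(\bar u)=\rho_k\int_\Omega\bar d\,h_k+\frac{\rho_k^2}2\Big[\int_\Omega\bar L_{uu}h_k^2+Q_0(h)+o(1)\Big].$$

*Proof.* Let $y_k=\bar y+w_k$ be the state of $\bar u+v_k$, and let $F_k=a(x,y_k)\nabla y_k-\bar a\nabla\bar y$. By Theorem 2.5, $w_k/\rho_k\to z_h$ in $L^8$ and $F_k/\rho_k\to\mathcal F_Yz_h$ in $L^2$. Consequently,
$$\frac{a(x,y_k)-\bar a}{\rho_k}\to\bar a_yz_h\ \text{ in }L^8,\qquad\frac{a(x,y_k)-\bar a-\bar a_yw_k}{\rho_k^2}\to\frac12\bar a_{yy}z_h^2\ \text{ in }L^4 .$$
The identity $a(x,y_k)\nabla w_k=F_k-(a(x,y_k)-\bar a)\nabla\bar y$ then gives $\nabla w_k/\rho_k\to\nabla z_h$ in $L^{8/5}$.

Test the difference of the state equations with $\bar\varphi$. Test the adjoint equation with $w_k\in H_0^1\cap L^4$, which is allowed since $\nabla\bar\varphi\cdot\nabla\bar y\in L^{4/3}$. Subtracting gives
$$\int_\Omega\bar L_yw_k-\int_\Omega\bar\varphi v_k=-\int_\Omega\nabla\bar\varphi\cdot\Big[(a(x,y_k)-\bar a)\nabla w_k+(a(x,y_k)-\bar a-\bar a_yw_k)\nabla\bar y\Big].$$
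After division by $\rho_k^2$, the bracket converges in $L^{4/3}$ to $\bar a_yz_h\nabla z_h+\frac12\bar a_{yy}z_h^2\nabla\bar y$.

Insert this into the second-order Taylor expansion of $L$. The Taylor remainder is at most
$$C(\|w_k\|_3^3+\|v_k\|_3^3)\le C\rho_k^2(\rho_k+\|v_k\|_\infty)=o(\rho_k^2).\qquad∎$$

The critical cone $C_{\bar u}$ consists of all $h\in L^2$ with $h\ge0$ where $\bar u=\alpha$, $h\le0$ where $\bar u=\beta$, and $h=0$ where $\bar d\ne0$. With Lemma 4.1 available, the arguments of [8, Section 5] apply.

**Theorem 4.2.** *Assume* (A1)–(A3) *and* (4.1).

(i) *If $\bar u$ is a local solution of* (P) *in $L^\infty$, then $Q\ge0$ on $C_{\bar u}$. Moreover, $\bar L_{uu}\ge0$ a.e. where $\bar d=0$ and $\alpha<\beta$.*

(ii) *Let $\bar u$ be feasible, with $\bar d\,(u-\bar u)\ge0$ a.e. for every feasible $u$. Suppose $Q>0$ on $C_{\bar u}\setminus\{0\}$, and $\bar L_{uu}\ge\mu$ a.e. on $\{|\bar d|\le\tau\}$ for some $\mu,\tau>0$. Then there are $\delta,\varepsilon>0$ such that*
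$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2$$
*for all feasible $u$ with $\|u-\bar u\|_\infty\le\varepsilon$.*

*Proof.* (i) Given $h\in C_{\bar u}$, truncate it at $\pm1/\varepsilon$ and set it to zero where $0<\bar u-\alpha<\varepsilon$ or $0<\beta-\bar u<\varepsilon$. Call the result $h_\varepsilon$. Then $\bar u+\rho h_\varepsilon$ is feasible for small $\rho>0$, and $\bar dh_\varepsilon=0$. Lemma 4.1 gives $Q(h_\varepsilon)\ge0$, and $h_\varepsilon\to h$ in $L^2$. The pointwise inequality follows from Theorem 3.1.

(ii) Otherwise there are feasible controls $u_k=\bar u+\rho_kh_k$ with $\rho_k>0$, $\|h_k\|_2=1$, and
$$\|\rho_kh_k\|_\infty\le1/k,\qquad J(u_k)<J(\bar u)+\rho_k^2/k .$$
We may assume $h_k\rightharpoonup h$ in $L^2$. By Lemma 4.1,

$$\frac2{\rho_k}\int_\Omega|\bar d||h_k|+\int_\Omega\bar L_{uu}h_k^2+Q_0(h)\le o(1). \tag{4.3}$$

Thus $\int|\bar d||h_k|\to0$. The sign conditions pass to the weak limit, so $h\in C_{\bar u}$.

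On $\{|\bar d|>\tau\}$ we have $2|\bar d||h_k|/\rho_k\ge2\tau kh_k^2$. Put
$$\pi=\bar L_{uu}+(\|\bar L_{uu}\|_\infty+\mu)1_{\{|\bar d|>\tau\}}\ge\mu .$$
Then (4.3) implies $\limsup_k\int\pi h_k^2+Q_0(h)\le0$. Weak lower semicontinuity gives $Q(h)\le0$, so $h=0$. The same inequality now gives $\mu\le0$, a contradiction. ∎

## 5. Counterexamples below the threshold.

From now on, $\Omega$ is the unit ball and

$$2\le p<(1-\sigma)n,\qquad\kappa=\frac nm-1=\frac n{m^*}>0,\qquad q=\frac{np}{n+p}.$$

We build a state whose linearized drift is the gradient of a potential with many small, deep wells. As in Kramers' problem [13], a well amplifies perturbations exponentially in its depth. Here the nonlinear equation inside each well reduces to an ordinary differential equation.

### 5.1. The construction.

Fix $0\le\nu<\kappa$ and put
$$r_k=4^{-k},\qquad\lambda_k=r_k^{n/p},\qquad\mu_k=r_k^\nu .$$
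Then $r_k/\lambda_k\to\infty$ and $r_k\lambda_k^{\sigma-1}=r_k^{-\kappa}$.

Let $B_k$ be the ball of radius $r_k$ centered at $x_k=(3r_k,0,\dots,0)$, and let $B_k'$ be the concentric ball of half that radius. For $k\ge2$, the balls $B_k$ are disjoint, lie in $B(0,1/4)$, and meet none of the annuli $\{r_j<|x|<2r_j\}$.

Choose three cutoff functions:

* $\chi\in C_c^\infty(1/2,1)$, with $0\le\chi\le1$ and $\chi\not\equiv0$;
* $\eta\in C_c^\infty(0,1)$, with $\eta=1$ near $\mathrm{supp}\,\chi$;
* $\psi\in C_c^\infty(-2,2)$, with $\psi(t)=t$ on $[-1,1]$, $t\psi(t)\ge0$, and $|\psi|\le2$.

Let either $P(t)=t$ (*peaks*) or $P(t)=\sin t$ (*ripples*). With $s=|x-x_k|$, define
$$\bar y_k=\mu_k\,\eta(s/r_k)\,P(s/\lambda_k),\qquad a_k=\lambda_k^\sigma\,\chi(s/r_k)\,P'(s/\lambda_k),$$

$$a(x,y)=1+\sum_{k\ge k_0}a_k(x)\,\psi\big(y-\bar y_k(x)\big). \tag{5.1}$$

Primes on radial functions denote derivatives in $s$. We have
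$$a_k\bar y_k'=\mu_k\lambda_k^{\sigma-1}\chi(s/r_k)P'(s/\lambda_k)^2\ge0 .$$
Hence the potential
$$V_k(s)=\int_s^{r_k}a_k\bar y_k'$$
is a nonnegative function in $C_c^\infty(B_k)$. It equals a constant $D_k$ on $B_k'$. For large $k$,

$$D_k=r_k^{\nu-\kappa}\int\chi(t)P'(tr_k/\lambda_k)^2\,dt\ge c_0\,r_k^{\nu-\kappa}, \tag{5.2}$$

where the Riemann–Lebesgue lemma is used for ripples. We fix $k_0\ge2$ so large that, for $k\ge k_0$, (5.2) holds, $\lambda_k^\sigma\le1/4$, and $\mu_kr_k/(2\lambda_k)\ge3$. This is possible because $\mu_kr_k/\lambda_k\ge r_k^{\nu-\kappa}\to\infty$.

**Lemma 5.1.** *The coefficient* (5.1) *satisfies* (A2) *and $1/2\le a\le3/2$. Moreover, $\|\nabla\bar y_k\|_p\le C\mu_k$. For peaks, we also have $a\in C^\infty(\mathbb R^n\times\mathbb R)$ and $\|\Delta\bar y_k\|_q\le C\mu_k$.*

*Proof.* The bounds on $a$ follow from $|a_k|\le1/4$ and $|\psi|\le2$. Since $|P(t)|\le t$, we have $|\nabla\bar y_k|\le C\mu_k/\lambda_k$, which gives the $L^p$ bound.

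For each $j$, the function $a_k\psi^{(j)}(y-\bar y_k)$ is bounded by $C_j\lambda_k^\sigma$, and its $x$-gradient is bounded by $C_j\lambda_k^{\sigma-1}$. Its $\sigma$-Hölder seminorm in $x$ is therefore bounded independently of $k$ and $y$. The supports are disjoint, so (A2) follows.

For peaks, $\bar y_k\ge\mu_kr_k/(2\lambda_k)\to\infty$ on $\mathrm{supp}\,a_k$. Thus only finitely many terms of (5.1) are nonzero on each set $\mathbb R^n\times[-M,M]$, and $a$ is smooth. Finally, $|\Delta\bar y_k|\le C\mu_k/(\lambda_kr_k)$ and $r_k^{n/q}=\lambda_kr_k$. ∎

### 5.2. Logarithmic instability of the state.

For $0<t\le1/2$, let $W_k^t$ solve

$$\big(1+a_k\psi(W)\big)W'+a_k\psi(W)\,\bar y_k'=0\quad(0<s<r_k),\qquad W(r_k)=t. \tag{5.3}$$

Equivalently, $W'=V_k'\,\psi(W)/(1+a_k\psi(W))$. The constants $0$ and $2$ solve this equation, and $V_k'\le0$. Hence $W_k^t$ is nonincreasing in $s$, and $t\le W_k^t<2$. Furthermore, $|\nabla W_k^t|\le|\nabla\bar y_k|$ and $W_k^t-t\in C_c^\infty(B_k)$. We extend $W_k^t-t$ by zero.

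Where $W\le1$, we have $(\log W)'\le\frac23V_k'$. Therefore $W_k^t\ge\min\{1,te^{2D_k/3}\}$ on $B_k'$. Let $k(t)$ be the least $k\ge k_0$ with $c_0r_k^{\nu-\kappa}\ge2|\log t|$. By (5.2) and the minimality of $k(t)$,

$$W^t_{k(t)}\ge1\ \text{ on }B'_{k(t)},\qquad|B'_{k(t)}|\ge c\,|\log t|^{-n/(\kappa-\nu)}. \tag{5.4}$$

Equation (5.3) says that adding $W_k^t$ does not change the flux:

$$a(x,\bar y_k+W_k^t)\,\nabla(\bar y_k+W_k^t)=\nabla\bar y_k=a(x,\bar y_k)\nabla\bar y_k\quad\text{in }B_k. \tag{5.5}$$

Finally, take a radial function $u_0\in C_c^\infty(\{1/2<|x|<3/4\})$ with $u_0\ge0$ and $u_0\not\equiv0$. Let $\zeta\in H_0^1$ solve $-\Delta\zeta=u_0$. It is constant on $B(0,1/2)$, and we normalize $u_0$ so that this constant is $1$. Then $c(1-|x|)\le\zeta\le1$.

The first result shows that Theorem 2.4(ii) is optimal. Recall that $L^q\subset W^{-1,p}$.

**Theorem 5.2.** *Let $\Omega$ be the unit ball and $2\le p<(1-\sigma)n$. There are $a\in C^\infty(\mathbb R^n\times\mathbb R)$ satisfying* (A2)*, and $R,c>0$, with the following property. For each $0<\delta\le1/2$ there exist $g_1,g_2\in C_c^\infty(\Omega)$ such that*
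$$\|g_i\|_q\le R,\qquad g_1-g_2=\delta u_0,\qquad d_0\big(G(g_1),G(g_2)\big)\ge c\,|\log\delta|^{-m^*}.$$

*Proof.* Take peaks with $\nu=0$, and let $k=k(\delta)$. Put
$$y_2=\bar y_k,\qquad y_1=\bar y_k+\delta\zeta+(W_k^\delta-\delta).$$
On $\mathrm{supp}\,a_j$ with $j\ne k$, both functions take values in $[0,1]$, while $\bar y_j\ge3$. So $a(x,y_i)=1$ outside $B_k$. Together with (5.5), this shows that the fluxes of $y_2$ and $y_1$ are $\nabla\bar y_k$ and $\nabla\bar y_k+\delta\nabla\zeta$.

Thus $y_i=G(g_i)$ with $g_2=-\Delta\bar y_k$ and $g_1=g_2+\delta u_0$. The claim follows from Lemma 5.1, (5.4), and $n/\kappa=m^*$. ∎

For the rest of the paper, take $0<\nu<\kappa$ and either profile $P$. Put

$$\bar y=\sum_{k\ge k_0}\bar y_k\in W_0^{1,p},\qquad g=-\Delta\bar y\in W^{-1,p},\qquad N=\frac n{\kappa-\nu}. \tag{5.6}$$

Since $a(x,\bar y)=1$, the function $\bar y$ is the state of $\bar u=0$. For peaks, $g\in L^q$. For ripples, $\bar y$ is Hölder continuous of order $\nu p/n$, because $|\bar y_k|+\lambda_k|\nabla\bar y_k|\le C\lambda_k^{\nu p/n}$.

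**Proposition 5.3.** *Let $0\le u\le1$ and $u\not\equiv0$. Then $y_u\ge\bar y$, and with constants independent of $u$,*

$$|\{y_u-\bar y\ge1\}|\ge c\,\big(1+|\log\|u\|_1|\big)^{-N}\ge c_1\|u\|_1 . \tag{5.7}$$

*Proof.* By Theorem 2.1(ii), $w=y_u-\bar y\ge0$. In $\{1/4<|x|<1\}$ we have $a=1$ and $-\Delta w=u\ge0$. Test the difference of the state equations with $\zeta$, whose gradient vanishes on $B(0,1/2)$. This gives
$$\int_\Omega wu_0=\int_\Omega\nabla w\cdot\nabla\zeta=\int_\Omega u\zeta\ge c\|u\|_1^2 .$$
The last inequality holds because a boundary layer of width $c\|u\|_1$ carries at most half of the mass of $u$.

By the weak Harnack inequality for nonnegative superharmonic functions,
$$w\ge t:=c\|u\|_1^2\quad\text{a.e. on }\{1/3\le|x|\le3/4\}.$$
We decrease $c$ so that always $t\le1/2$.

In $B(0,1/2)$, consider $w^t=t+\sum_k(W_k^t-t)$. It belongs to $H^1$, since $|\nabla w^t|\le|\nabla\bar y|$. By (5.5), $\bar y+w^t$ solves the state equation there with right-hand side $g\le g+u$. Also $w^t=t\le w$ near $\partial B(0,1/2)$. Theorem 2.1(ii) gives $w\ge w^t$ in $B(0,1/2)$, and (5.4) proves the first inequality in (5.7). The second holds because $\|u\|_1\le|\Omega|$. ∎

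### 5.3. Failure of the optimality conditions.

Let $V=\sum_kV_k$, which is smooth away from the origin. We have $a(x,\bar y)=1$ and $a_y(x,\bar y)\nabla\bar y=-\nabla V$. The adjoint equation at $\bar y$ is therefore

$$-\Delta\varphi-\nabla V\cdot\nabla\varphi=\ell. \tag{5.8}$$

**Proposition 5.4.**

(i) *For $\ell=0$, the only solution of* (5.8) *in $H_0^1$ is $\varphi=0$.*

(ii) *For $\ell=1$, no distribution $\varphi\in\mathcal D'(\Omega)$ satisfies* (5.8) *in $\Omega\setminus\{0\}$.*

*Proof.* (i) Away from the origin, the equation reads $\mathrm{div}(e^V\nabla\varphi)=0$. Take a cutoff $\xi_k$ with $\xi_k=0$ for $|x|\le r_k$, $\xi_k=1$ for $|x|\ge2r_k$, and $|\nabla\xi_k|\le2/r_k$. Then $V=0$ wherever $\nabla\xi_k\ne0$. Testing with $\xi_k^2\varphi$ gives
$$\int_\Omega e^V\xi_k^2|\nabla\varphi|^2\le4\int_\Omega\varphi^2|\nabla\xi_k|^2\le C\|\varphi\|^2_{L^{2^*}(B(0,2r_k))}\to0 .$$
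Hence $\varphi=0$.

(ii) Use the test function $\xi=e^{V_k}-1\in C_c^\infty(B_k)$. Since $-\Delta\xi+\mathrm{div}(\xi\nabla V)=-\Delta V_k$, a solution would satisfy
$$\langle\varphi,-\Delta V_k\rangle=\int_\Omega(e^{V_k}-1)\ge c\,r_k^n\big(\exp(c_0r_k^{\nu-\kappa})-1\big).$$
The right-hand side grows faster than every power of $1/r_k$. But $\varphi$ has finite order on $\bar B(0,1/2)$, and each $C^j$ norm of $V_k$ is bounded by a power of $1/r_k$. This is a contradiction. ∎

Put $\Theta(t)=t^4/(1+t^4)$. All four integrands in the next theorem satisfy (A3), and they satisfy $L_y(\cdot,0,0)\in L^3$ when $n\le5$. In (iii) and (iv), every coefficient of $z_h$ in (4.2) vanishes, so $Q$ is defined without solving the linearized equation.

**Theorem 5.5.** *Let $\Omega$ be the unit ball and $2\le p<(1-\sigma)n$. Take $a$ and $g$ from* (5.1) *and* (5.6)*, let $\bar u=0$, and let $0<\varepsilon<c_1/2$.*

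(i) *(No adjoint state.) Let $L=\frac12(y-\bar y+1)^2+\frac12u^2$ and $[\alpha,\beta]=[0,1]$. Then $\bar u$ is the unique global solution of* (P)*, but the adjoint equation has no solution, even in the sense of Proposition* 5.4(ii)*. There is also no nonzero Fritz John pair $(\lambda,\varphi)\in\mathbb R\times H_0^1$ solving* (5.8) *with $\ell=\lambda\bar L_y$.*

(ii) *(Pontryagin's principle fails.) Let $L=\frac12(y-\bar y)^2+\frac\varepsilon2(u-1)^2$ and $[\alpha,\beta]=[0,1]$. Then $\bar u$ is the unique global solution, and it has a unique adjoint state. At every point, $\bar u(x)$ is the strict maximizer of the Hamiltonian over $[0,1]$.*

(iii) *(The necessary second-order condition fails.) Let $L=\Theta(y-\bar y)-\varepsilon u^2$ and $[\alpha,\beta]=[0,1]$. Then $\bar u$ is the unique global solution and $\bar d=0$, but $Q(h)=-2\varepsilon\|h\|_2^2$.*

(iv) *(The sufficient second-order condition fails.) Let $L=u^2-\Theta(y-\bar y)$ and $[\alpha,\beta]=[-1,1]$. Then $\bar d=0$, $\bar L_{uu}=2$, and $Q(h)=2\|h\|_2^2$, but $\bar u$ is not a local solution in $L^\infty$.*

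*Proof.* In (i), every feasible $u$ has $y_u\ge\bar y$, so $J(u)\ge J(0)+\frac12\|u\|_2^2$. Since $\bar L_y=1$, Proposition 5.4 gives the remaining claims.

In (ii)–(iv) we have $\bar L_y=0$. By Proposition 5.4(i), $\bar\varphi=0$ is the unique adjoint state. The statements about $H$, $\bar d$, and $Q$ follow by substitution.

In (ii) and (iii), inequality (5.7) gives, for every feasible $u\not\equiv0$,
$$J(u)-J(0)\ge\tfrac12|\{y_u-\bar y\ge1\}|-\varepsilon\|u\|_1\ge\big(\tfrac{c_1}2-\varepsilon\big)\|u\|_1>0 .$$

In (iv), the constant controls $u\equiv t$ satisfy
$$J(t)-J(0)\le|\Omega|t^2-c|\log t|^{-N}<0$$
for all small $t>0$, again by (5.7). ∎

*Remark 5.6.* Let $n\ge3$ and $q_0<n/2$. Choose $p\in[2,n)$ so close to $n$ that $q\ge q_0$ and $p^*>n$. Then choose $\sigma<1-p/n$ and use peaks. The coefficient $a$ is smooth and uniformly positive, and $\bar y\in L^{p^*}$. With $f(x,y)=-g(x)$, the problems of Theorem 5.5 satisfy assumptions (A1)–(A7) of [8], except that the bound on $f$ lies in $L^{q_0}$ and in no space $L^r$ with $r>n/2$. Hence Theorems 3.4, 4.1, 5.1, and 5.2 of [8] cannot be extended to any exponent below $n/2$.

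## REFERENCES

[1] P. Auscher and M. Qafsaoui, *Observations on $W^{1,p}$ estimates for divergence elliptic equations with VMO coefficients*, Boll. Unione Mat. Ital. Sez. B (8), 5 (2002), pp. 487–509.

[2] L. Boccardo, *Some developments on Dirichlet problems with discontinuous coefficients*, Boll. Unione Mat. Ital. (9), 2 (2009), pp. 285–297.

[3] L. Boccardo, T. Gallouët, and F. Murat, *Unicité de la solution de certaines équations elliptiques non linéaires*, C. R. Acad. Sci. Paris Sér. I Math., 315 (1992), pp. 1159–1164.

[4] J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup. (4), 14 (1981), pp. 209–246.

[5] G. Bottaro and M. E. Marina, *Problema di Dirichlet per equazioni ellittiche di tipo variazionale su insiemi non limitati*, Boll. Unione Mat. Ital. (4), 8 (1973), pp. 46–56.

[6] E. Casas and V. Dhamo, *Optimality conditions for a class of optimal boundary control problems with quasilinear elliptic equations*, Control Cybernet., 40 (2011), pp. 457–490.

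[7] E. Casas, M. Mateos, and A. Rösch, *Numerical approximation of control problems of non-monotone and non-coercive semilinear elliptic equations*, Numer. Math., 149 (2021), pp. 305–340.

[8] E. Casas and F. Tröltzsch, *First- and second-order optimality conditions for a class of optimal control problems with quasilinear elliptic equations*, SIAM J. Control Optim., 48 (2009), pp. 688–718.

[9] E. Casas and F. Tröltzsch, *Numerical analysis of some optimal control problems governed by a class of quasilinear elliptic equations*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 771–800.

[10] C. Clason, V. H. Nhu, and A. Rösch, *No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation*, ESAIM Control Optim. Calc. Var., 27 (2021), article 62.

[11] L. I. Hedberg, *On certain convolution inequalities*, Proc. Amer. Math. Soc., 36 (1972), pp. 505–510.

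[12] F. Hoppe, *Sparse optimal control of a quasilinear elliptic PDE in measure spaces*, Math. Control Relat. Fields.

[13] H. A. Kramers, *Brownian motion in a field of force and the diffusion model of chemical reactions*, Physica, 7 (1940), pp. 284–304.

[14] M. Křížek and L. Liu, *On the maximum and comparison principles for a steady-state nonlinear heat conduction problem*, ZAMM Z. Angew. Math. Mech., 83 (2003), pp. 559–563.

[15] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, preprint, arXiv:2611.36641, 2026.
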